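# Ensembles of Partially Trained SVMs Can Need Exponentially Fewer Examples than the Best-Tuned SVM with Any Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsang and Kwok trained the hard-margin support vector machine (SVM) by multiplicative updates, and observed that the ensemble of partially trained machines can be more accurate than the best-tuned soft-margin SVM. In this paper, we prove that the gap in sample size can be exponential, and that no choice of kernel closes it. The learning problem is well-specified logistic regression with an arbitrary input distribution. We first give the ensemble a stopping rule that needs no validation data. The resulting classifier is universally consistent, and from $m$ examples it learns logistic models to excess error $\tilde O(m^{-1/4})$ in every dimension. Our main result is a lower bound for the soft-margin SVM. For every positive semidefinite kernel, there is a logistic model, with a unit weight vector and dimension polylogarithmic in $m$, on which the SVM has excess error $\Omega((\ln m)^{-8})$ for all values of $C$ at once. Moreover, a single high-dimensional model with weight norm $\ln m$ forces excess error $\Omega(1/\ln\ln m)$ for all $C$ and all dot-product kernels, including Gaussian kernels of every width.

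## 1 Introduction

The soft-margin SVM with a well-chosen kernel and a well-chosen parameter $C$ is a standard benchmark in classification. Since the search for $C$ is costly, much work aims to reach the accuracy of this best-tuned SVM more cheaply, for example by tracing the regularization path [Hastie *et al.*, 2004].

A different route was taken in [Tsang and Kwok, 2007]. There, the hard-margin dual is solved by the multiplicative updates of [Cristianini *et al.*, 1999], with learning rates given by Bregman projections. The process is read as boosting of Parzen window classifiers, and all the partially trained SVMs vote. On several data sets, this ensemble was more accurate than every SVM on the regularization path. This raises a basic question. Can a classifier with no soft-margin parameter be much better than the SVM with the best one?

Existing theory suggests that it cannot. The SVM is universally consistent [Steinwart, 2002]. Its hinge loss converts excess risk into excess error linearly, whereas the exponential loss pays a square root [Bartlett *et al.*, 2006]. For linear prediction with a margin, the hinge loss also has essentially the best worst-case guarantee among convex losses [Ben-David *et al.*, 2012]. Recent comparisons of early stopping with explicit regularization keep the loss fixed and obtain similar guarantees for both [Paik *et al.*, 2026; Schölpple *et al.*, 2026].

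The known negative results do not separate the two methods either. Label noise can defeat convex losses on a fixed linear class [Long and Servedio, 2010]. The closest result is [Daniely *et al.*, 2014], which covers every kernel. However, it uses adversarial noise and applies to all convex losses alike. It also bounds the norm or the dimension of the predictor, while the best-tuned SVM may use any $C$, however large.

In this paper, we show that the best-tuned SVM fails on an easy problem, namely well-specified logistic regression. *Whatever kernel is used, it needs $\exp(\Omega(\varepsilon^{-1/8}))$ examples in the worst case to reach excess error $\varepsilon$, even if $C$ is chosen with knowledge of the test error* (Theorem 3). For dot-product kernels, the kernel may be tuned too, and the excess error can still be of order $1/\ln\ln m$ (Theorem 2). In contrast, the ensemble with one fixed Gaussian kernel and a simple stopping rule needs $\tilde O(\varepsilon^{-4})$ examples (Theorem 1).

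The lower bounds combine two groups of inputs. On the first group, the hinge loss prefers a constant classifier unless $C$ is large. Its layout, and the use of near-polynomial averages to analyze it, are adapted from [Daniely *et al.*, 2014]. Constant SVM solutions were studied earlier in [Rifkin *et al.*, 1999]. The second group is extracted from the kernel itself, so that any $C$ large enough to escape the first group makes the SVM fit label noise on the second.

Section 2 introduces the stopping rule and analyzes the ensemble. Section 3 describes the two ways in which the SVM fails. The lower bounds are proved in Section 4, and Section 5 concludes.

## 2 A Self-Stopping Ensemble

We fix the setting in Section 2.1 and give the algorithm in Section 2.2. Its convergence and its accuracy are treated in Sections 2.3 and 2.4.

### 2.1 Logistic Models

The examples $(\mathbf x_i,y_i)$, $i=1,\dots,m$, are independent and identically distributed, with $y_i\in\{\pm1\}$. Let $\mu(\mathbf x)=\mathbb E[y\mid\mathbf x]$ and $F^*=\operatorname{artanh}\mu$. The error of $\operatorname{sign}f$ exceeds the Bayes error by

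$$\mathcal E(f)=\mathbb E\big[\,|\mu(\mathbf x)|\,\mathbb 1\{\operatorname{sign}f(\mathbf x)\ne\operatorname{sign}\mu(\mathbf x)\}\big].$$

Ties $f(\mathbf x)=0$ may be broken arbitrarily.

For $B\ge1$, let $\mathcal P_{B,d}$ be the set of distributions in which $\mathbf x$ lies on the unit sphere of $\mathbb R^d$ and

$$F^*(\mathbf x)=\mathbf v'\mathbf x+v_0,\qquad\|\mathbf v\|\le B,\quad|v_0|\le1 .$$

These are logistic regression models with log-odds $2F^*$. The distribution of $\mathbf x$ is arbitrary.

Throughout, $L=\ln m$, and $m$ exceeds an absolute constant. Asymptotic notation refers to $m\to\infty$ and is uniform in the kernel, the dimension and the distribution. The $\sigma_i$ are independent random signs. We use symmetrization and contraction [Ledoux and Talagrand, 1991] in their standard forms.

### 2.2 Multiplicative Updates with a Stopping Rule

In this section, $k$ is a measurable kernel with $k(\mathbf x,\mathbf x)\le1$ and separable Hilbert space $\mathcal H$.

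**Algorithm 1** The self-stopping ensemble.

1. Set $t=1$, $\alpha_i^{(1)}=1/m$, $Z_1=1$ and $F_1=0$.
2. Form $f_t=\sum_i\alpha_i^{(t)}y_ik(\mathbf x_i,\cdot)$ and the dual objective $\bar\rho_t=\|f_t\|^2$.
3. If $Z_t^2\bar\rho_t\le L^2/m$, output $F=F_t$.
4. Let $N_t(\eta)=\sum_i\alpha_i^{(t)}e^{-\eta y_if_t(\mathbf x_i)}$. Choose $\eta_t$ to minimize $N_t(\eta)e^{\eta\bar\rho_t/2}$ over $0\le\eta\le\bar\rho_t^{-1/2}$.
5. Set $\alpha_i^{(t+1)}=\alpha_i^{(t)}e^{-\eta_ty_if_t(\mathbf x_i)}/N_t(\eta_t)$, $Z_{t+1}=Z_tN_t(\eta_t)$ and $F_{t+1}=F_t+\eta_tf_t$. Increase $t$ and return to Step 2.

Each $f_t$ is a partially trained hard-margin SVM. Up to normalization, $F$ is the ensemble of [Tsang and Kwok, 2007]. We have fixed their tolerance at one, capped the learning rate, and replaced their stopping test by Step 3.

Step 3 is a form of the discrepancy principle; see [Averyanov and Celisse, 2020] for kernel regression. Other stopping rules for boosting appear in [Zhang and Yu, 2005; Wei *et al.*, 2017], and parameter-free kernel learning with Lipschitz losses in [Orabona, 2014].

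### 2.3 Convergence

Put $Z(f)=\frac1m\sum_ie^{-y_if(\mathbf x_i)}$ and $\epsilon=L/(8\sqrt m)$. By induction, $Z_t=Z(F_t)$ and $f_t=-\nabla\ln Z(F_t)$. This is the primal view of multiplicative updates used in [Ji and Telgarsky, 2021]. Step 3 therefore tests whether $\|\nabla Z(F_t)\|\le8\epsilon$.

**Proposition 1.** *Algorithm 1 stops after at most $8m/L^2$ updates. For every $f\in\mathcal H$, its output satisfies*

$$Z(F)\le Z(f)+8\epsilon\|F-f\|,\qquad\|F-f\|\le1+\|f\|+\frac{(Z(f)-Z(F))_+}{2\epsilon}.\tag1$$

*Proof.* We have $|f_t(\mathbf x)|\le\sqrt{\bar\rho_t}\le1$. Thus $\ln N_t$ has slope $-\bar\rho_t$ at zero and second derivative at most $\bar\rho_t$, which gives $\eta_t\ge1/2$. Comparing $\eta_t$ with $\eta=0$ gives

$$Z_{t+1}\le Z_te^{-\eta_t\bar\rho_t/2}.\tag2$$

The step length $l_t=\eta_t\sqrt{\bar\rho_t}$ is at most one. Before stopping, $Z_t\sqrt{\bar\rho_t}>8\epsilon$ and $Z_t\le1$. Hence $l_t\ge4\epsilon$ and

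$$Z_t-Z_{t+1}\ge Z_t\eta_t\bar\rho_t/4\ge2\epsilon l_t\ge8\epsilon^2.\tag3$$

This bounds the number of updates. The first inequality in (1) follows from the convexity of $Z$ and Step 3.

By the convexity of $\ln Z$ and (2),

$$\|F_{t+1}-f\|^2-\|F_t-f\|^2\le2\eta_t\ln\frac{Z(f)}{Z_t}+\eta_t^2\bar\rho_t\le2\eta_t\ln\frac{Z(f)}{Z_{t+1}}.$$

So the distance to $f$, initially $\|f\|$, does not grow while $Z_{t+1}\ge Z(f)$. At most one step crosses the level $Z(f)$, and its length is at most one. By (3), the later steps have total length at most $(Z(f)-Z(F))_+/(2\epsilon)$. □

### 2.4 Accuracy

Let $R(f)=\mathbb Ee^{-yf(\mathbf x)}$. Its infimum over measurable functions is $R^*=\mathbb E\sqrt{1-\mu^2}$. For every distribution, $\mathbb Ee^{-2yF^*(\mathbf x)}\le1$. This is why the threshold in Step 3 needs no estimate of the noise.

Put $M(\mathbf x,y)=\max\{1,e^{-yF^*(\mathbf x)}\}$, so that $\mathbb EM^2\le2$. Let $\psi_{\mathbf x,y}(u)$ equal $e^{-u}$ for $u\ge-\ln M$, and continue it to the left by its tangent. This loss is convex, nonnegative, $M$-Lipschitz, at most $e^{-u}$, and equal to one at zero. Denote the population and sample means of $\psi_{\mathbf x,y}(yf(\mathbf x))$ by $\tilde R(f)$ and $\tilde Z(f)$.

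Given $\mathbf x$, the expected loss is convex and differentiable in the prediction. It agrees with the expected exponential loss between $0$ and $F^*(\mathbf x)$. It is therefore at least $\sqrt{1-\mu^2}$ everywhere, and at least one at predictions of the wrong sign. Since $1-\sqrt{1-\mu^2}\ge\mu^2/2$,

$$R^*+\tfrac12\mathcal E(f)^2\le\min\{1,\tilde R(f)\}.\tag4$$

**Proposition 2.** *With probability at least $1-1/m$, every $f\in\mathcal H$ satisfies*

$$Z(f)\ge R^*+\tfrac12\mathcal E(f)^2-\epsilon(1+\|f\|).$$

*Proof.* For $r\ge1$, let $U_r=\sup_{\|f\|\le r}(\tilde R(f)-\tilde Z(f))$. Symmetrization and contraction give

$$\mathbb EU_r\le\frac{2r}m\,\mathbb E\Big\|\sum_i\sigma_iM(\mathbf x_i,y_i)k(\mathbf x_i,\cdot)\Big\|\le2r\sqrt{2/m}.$$

Let $U_r^{(i)}$ be the value after example $i$ is redrawn. We use the following inequality of [Boucheron *et al.*, 2003]. If $\sum_i\mathbb E[(U_r-U_r^{(i)})_+^2\mid\text{sample}]\le V$ almost surely, then $\Pr(U_r>\mathbb EU_r+u)\le e^{-u^2/(4V)}$.

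The loss of the old example is nonnegative. The loss of the new one is at most $2Mr$, with $M$ evaluated at the new example. So we may take $V=8r^2/m$, and $\Pr(U_r>\epsilon r/2)\le e^{-\Omega(L^2)}$.

A union bound over the powers of two $r\le2/\epsilon$, together with $Z\ge\tilde Z$ and (4), proves the claim for $\|f\|\le1/\epsilon$. For larger norms, the right side of the claim is negative by (4). □

**Theorem 1.** *For every distribution, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(F)^2=O\Big(\inf_{f\in\mathcal H}\Big[R(f)-R^*+(1+\|f\|)\frac{\ln m}{\sqrt m}\Big]\Big).$$

*In particular, with $k(\mathbf x,\mathbf z)=e^{-\|\mathbf x-\mathbf z\|^2}$, we have $\mathbb E\,\mathcal E(F)=O(\sqrt{B\ln m}\;m^{-1/4})$ on $\mathcal P_{B,d}$, for every $d$.*

*Proof.* Fix $f$, and put $A=1+\|f\|$, $\Delta=(Z(f)-R^*)_+$ and $\Gamma=\|F-f\|$. On the event of Proposition 2, $Z(f)-Z(F)\le\Delta+\epsilon(A+\Gamma)$. The second inequality in (1) then gives $\Gamma\le3A+\Delta/\epsilon$. Using the first,

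$$\tfrac12\mathcal E(F)^2\le Z(F)-R^*+\epsilon(A+\Gamma)\le\Delta+\epsilon A+9\epsilon\Gamma\le10\Delta+28\epsilon A.$$

Now split $Z(f)-R^*$ into $Z(f)-\tilde Z(f)$, $\tilde Z(f)-\tilde R(f)$ and $\tilde R(f)-R^*$. The first and third terms are nonnegative, with total mean $R(f)-R^*$. The second has mean zero and variance at most $2\|f\|^2/m$. Thus $\mathbb E\Delta\le R(f)-R^*+\|f\|\sqrt{2/m}$, and the first claim follows.

On the unit sphere, the Gaussian kernel equals $e^{-2}(1+2\mathbf x'\mathbf z+\cdots)$, with nonnegative coefficients. So $F^*\in\mathcal H$ and $\|F^*\|^2\le e^2(v_0^2+\|\mathbf v\|^2/2)$. Taking $f=F^*$ gives the second claim. □

If $\mathcal H$ is dense in the continuous functions on a compact metric input space, then $\inf_{\mathcal H}R=R^*$. The ensemble is then universally consistent.

## 3 Two Ways for the Soft-Margin SVM to Fail

After recalling the SVM in Section 3.1, we construct a quadrature rule in Section 3.2. It yields a distribution on which the SVM tends to underfit (Section 3.3). In Section 3.4, we add inputs on which it tends to overfit.

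### 3.1 Soft-Margin $C$-SVM

Let $\ell(u)=(1-u)_+$, and let $\varphi$ be a feature map of the kernel. By an *SVM* we mean any function $f(\mathbf x)=\mathbf w'\varphi(\mathbf x)+b$ that minimizes

$$\lambda\|\mathbf w\|^2+\sum_{i=1}^m\ell(y_if(\mathbf x_i))\tag5$$

for some $\lambda=1/(2C)>0$. The KKT conditions provide $\beta_i\in[0,1]$ with

$$2\lambda\mathbf w=\sum_i\beta_iy_i\varphi(\mathbf x_i),\qquad\beta_i=1\text{ whenever }y_if(\mathbf x_i)<1.\tag6$$

We will compare $f$ with the constant function $1$. If $f^\flat$ is $f$ clipped to $[-1,1]$, then

$$\ell(yf)-\ell(y)=y(1-f^\flat)+(-yf-1)_+.\tag7$$

### 3.2 A Quadrature Rule

From now on, $1\le B\le L$ and

$$J=\lceil3L\rceil,\qquad\Lambda=6+6\ln B+4J/B,\qquad\delta=10^{-6}/\Lambda .$$

Note that $2^{-J}\le m^{-2}$, $\delta=\Omega(1/L)$ and $\delta=o(1)$.

The next result is a dual form of a Markov–Bernstein inequality for the weight $e^{-2|s|}$. The logarithmic constant for this weight is known [Nevai and Totik, 1986]. We prove the version we need with a product of sinc functions, as in [Ingham, 1934].

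**Proposition 3.** *There are finitely many $s_j\in[-B/2,B/2]$ and $\gamma_j\in\mathbb R$ such that $\sum_j|\gamma_j|e^{2|s_j|}\le11\cdot10^{-6}$ and*

$$q(\delta)-q(-\delta)=\sum_j\gamma_jq(s_j)$$

*for all polynomials $q$ of degree at most $J$.*

*Proof.* Suppose that $|q(s)|\le e^{2|s|}$ on $[-B/2,B/2]$. Outside this interval, Chebyshev's extremal inequality gives $|q(s)|\le e^B(4|s|/B)^J$. With $\operatorname{sinc}u=(\sin u)/u$, put

$$g(s)=\operatorname{sinc}(4s/B)^J\prod_{j=1}^{\lfloor B\rfloor}\operatorname{sinc}(6s/j).$$

Each factor of the product with $j\le2|s|$ is at most $1/3$ in absolute value. So the product is at most $e^{1-\min\{2|s|,B\}}$ in absolute value, and $|qg|\le e$ on the real line.

Both $g$ and $qg$ are entire of exponential type at most $\Lambda$. By Bernstein's inequality [Boas, 1954], such a function has derivative at most $\Lambda$ times its supremum norm on the real line. Hence $g(\delta)=g(-\delta)\ge1/2$, and

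$$|q(\delta)-q(-\delta)|\le4e\delta\Lambda\le11\cdot10^{-6}.$$

This bounds the functional $q\mapsto q(\delta)-q(-\delta)$ in the dual of the norm $\max_{|s|\le B/2}e^{-2|s|}|q(s)|$. The dual unit ball is the convex hull of the functionals $q\mapsto\pm e^{-2|s|}q(s)$, which gives the representation. □

### 3.3 Underfitting

Fix $F^*$. All labels below are drawn with $\mu=\tanh F^*$, and all input distributions have finite support. Suppose that for each $|s|\le B/2$ we have an input distribution $Q_s$ under which

$$|F^*(\mathbf x)|\le|s|+2\ \text{ always},\qquad\mathbb E|F^*(\mathbf x)-s|\le\delta/100.\tag8$$

Given one more input distribution $\pi$, define the *core*

$$Q=\omega_+Q_\delta+\omega_-Q_{-\delta}+\sum_j\omega_jQ_{s_j}+\omega_0\pi,$$

where

$$\omega_+=3\omega_-=\tfrac34(1-\delta/100),\qquad\omega_j=110\,\delta|\gamma_j|e^{2|s_j|},\qquad\omega_0=\delta/100-\sum_j\omega_j.$$

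By Proposition 3, $\omega_0\ge\delta/200$. Let $H(f)=\mathbb E_Q\,\ell(yf(\mathbf x))$.

We say that $f$ has a *smooth profile* if $s\mapsto\mathbb E_{Q_s}f$ is within $1/100$ of a polynomial of degree at most $J$ on $[-B/2,B/2]$.

**Proposition 4.** *If $f$ has a smooth profile, then $H(f)\ge H(1)-\delta/10$. If also $H(f)\le H(1)+\delta/100$, then the excess error of $f$ under $Q$ is at least $\delta/6$.*

*Proof.* Let $u_\pm$ be the mean of $1-f^\flat\in[0,2]$ under $Q_{\pm\delta}$. Let $o_\pm$ and $o_j$ be the means of $(|f|-1)_+$ under $Q_{\pm\delta}$ and $Q_{s_j}$. Put $\bar o=o_++o_-+\sum_j|\gamma_j|o_j$.

We take expectations in (7). By (8), $\mathbb E|\mu\mp\delta|\le\delta/80$ under $Q_{\pm\delta}$. The other components have total weight $\delta/100$. So the first term of (7) has mean at least

$$\delta(\omega_+u_+-\omega_-u_-)-\delta/40-\delta/50.$$

Under $Q_s$, each label has conditional probability at least $e^{-2|F^*|}/2\ge e^{-2|s|}/110$. So the second term of (7) has mean at least $\delta\bar o$. Together,

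$$H(f)-H(1)\ge\delta(\omega_+u_+-\omega_-u_-+\bar o-0.05).$$

Apply Proposition 3 to the approximating polynomial. Since $|\mathbb E_{Q_{s_j}}f|\le1+o_j$,

$$u_--u_+\le\mathbb E_{Q_\delta}f-\mathbb E_{Q_{-\delta}}f+o_++o_-\le0.03+\bar o.$$

As $\omega_+\le1$ and $\omega_+-\omega_-\ge0.49$, we obtain

$$H(f)-H(1)\ge\delta(0.49\,u_--0.08).$$

This proves the first claim. Under the additional hypothesis, $u_-\le1/5$, so $f>0$ with probability at least $4/5$ under $Q_{-\delta}$. The excess error is then at least

$$\omega_-\mathbb E_{Q_{-\delta}}\big[-\mu\,\mathbb 1\{f>0\}\big]\ge\omega_-(4/5-1/80)\,\delta\ge\delta/6.\qquad\square$$

### 3.4 Overfitting

Choose $\zeta\in[L^{-7},1/2]$, and put

$$n=\zeta m,\qquad\theta=\zeta\delta/1200,\qquad N=\lfloor\theta^2m\rfloor.$$

Take inputs $\mathbf z_1,\dots,\mathbf z_N$, called *decoys*, with

$$\theta/2\le F^*(\mathbf z_j)\le3\theta/2.\tag9$$

The data distribution $P$ draws from the core with probability $\zeta$, and otherwise picks a uniformly random decoy. In the analysis, we record which component produced each example.

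Let $I$ index the core examples. The gain of $f$ over the constant on these examples, and its deviation from the mean, are

$$G(f)=\sum_{i\in I}\big[\ell(y_i)-\ell(y_if(\mathbf x_i))\big],\qquad\operatorname{dev}(f)=\big|G(f)-n(H(1)-H(f))\big|.$$

For any fixed class $\mathcal F$, symmetrization and contraction give

$$\mathbb E\sup_{\mathcal F}\operatorname{dev}(f)\le4\,\mathbb E\sup_{\mathcal F}\Big|\sum_{i\in I}\sigma_i(f(\mathbf x_i)-1)\Big|.\tag{10}$$

For an SVM, let $c_j$ be the sum of $\beta_iy_i$ over the examples drawn at decoy $j$, and let $\mathbf c=(c_1,\dots,c_N)'$.

**Proposition 5.** *With probability $1-o(1)$, we have $|I|\le2n$, both labels occur, and the following holds for all kernels and all $C$. Every SVM satisfies*

$$\lambda\|\mathbf w\|^2\le G(f)+\delta n/200.\tag{11}$$

*Moreover, $\mathcal E(f)\ge\theta/4000$ if either of these conditions holds:*

- *(U) $f$ has a smooth profile and $\operatorname{dev}(f)\le\delta n/200$;*
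- *(O) $\|\mathbf c\|^2\le m/1600$.*

*Proof.* The claims about $|I|$ and the labels are immediate. Let $S_j$ be the sum of the labels drawn at decoy $j$. The expected number of such draws is $r=(1-\zeta)m/N$, so $r\to\infty$ and $\theta^2r\le1+o(1)$.

By (9), $S_j$ has mean between $0$ and $(3/2+o(1))\sqrt r$, and variance $(1-o(1))r$. Hence $\mathbb E|S_j|\le2/\theta$. By the Berry–Esseen theorem, $\Pr(S_j\le-\sqrt r)\ge1/200$.

Changing one example changes each of the two quantities below by at most two. Their standard deviations are thus $O(\sqrt m)=o(N)$. With probability $1-o(1)$,

$$\sum_j|S_j|\le3\theta m,\qquad\#\{j:S_j\le-\sqrt r\}\ge N/400.$$

By (7), any function gains at most $2\sum_j|S_j|\le\delta n/200$ over the constant $1$ on the decoy examples. Comparing the SVM with $(\mathbf w,b)=(\mathbf 0,1)$ in (5) gives (11).

Under (U), inequality (11) implies $H(f)\le H(1)+\delta/100$. Proposition 4 then gives $\mathcal E(f)\ge\zeta\delta/6\ge\theta/4000$.

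Now assume (O). If $f(\mathbf z_j)\ge0$, then by (6) all negative examples at decoy $j$ have $\beta_i=1$, so $c_j\le S_j$. Hence at most $\|\mathbf c\|^2/r\le N/800$ decoys have both $S_j\le-\sqrt r$ and $f(\mathbf z_j)\ge0$. At least $N/800$ decoys therefore have $f(\mathbf z_j)<0$, although their Bayes label is $+1$. This gives $\mathcal E(f)\ge\tanh(\theta/2)/1600\ge\theta/4000$. □

## 4 Ensemble vs the Best-Tuned SVM

It remains to choose the core and the decoys so that every SVM satisfies (U) or (O). We do this for all dot-product kernels simultaneously in Section 4.1, and for an arbitrary kernel in Section 4.2. Table 1 collects the outcome.

Table 1: Worst-case excess error over $\mathcal P_{B,d}$.

| method | kernel | $B$ | $d$ | excess error |
|---|---|---|---|---|
| ensemble | one fixed Gaussian | any | any | $O(\sqrt{B\ln m}\,m^{-1/4})$ |
| SVM, best $C$ | best dot-product kernel | $1$ | $\ge2m^4$ | $\Omega(1/\ln m)$ |
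| SVM, best $C$ | best dot-product kernel | $\ln m$ | $\ge2m^4$ | $\Omega(1/\ln\ln m)$ |
| SVM, best $C$ | any fixed kernel | $1$ | $\ge(\ln m)^{18}$ | $\Omega((\ln m)^{-8})$ |

### 4.1 Tuning Both $C$ and the Kernel

A *dot-product kernel* is a nonconstant kernel $\sum_{j\ge0}\kappa_j(\mathbf x'\mathbf z)^j$ with summable $\kappa_j\ge0$. On the unit sphere, this class contains the linear and polynomial kernels, and the Gaussian and Laplace kernels of all widths.

**Theorem 2.** *Let $1\le B\le\ln m$ and $d\ge2m^4$. There is $P\in\mathcal P_{B,d}$ such that, with probability at least $0.99$, every SVM with any dot-product kernel and any $C>0$ has*

$$\mathcal E(f)=\Omega\Big(\frac1{\ln B+(\ln m)/B}\Big).$$

*Proof.* Let $\zeta=10^{-16}$, let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis, and put $F^*(\mathbf x)=B\mathbf e_0'\mathbf x+\theta$. Let $Q_s$ be uniform on the points

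$$(s/B)\,\mathbf e_0+\sqrt{1-s^2/B^2}\;\mathbf e_l,\qquad l=1,\dots,m^4.$$

Take $\pi=Q_0$, and use $N$ further basis vectors as decoys. Conditions (8) and (9) hold.

The offset $b$ absorbs the constant feature, and scaling the kernel only changes $C$. So we may assume $\kappa_0=0$ and $\sum_j\kappa_j=1$. We use the feature map $\varphi(\mathbf x)=\bigoplus_j\sqrt{\kappa_j}\,\mathbf x^{\otimes j}$, which is defined on the whole unit ball.

Put $W=10^{-6}\delta\sqrt n$. Let $\mathcal F$ contain all $\mathbf w'\varphi+b$ with $\|\mathbf w\|\le W$ and $|b|\le W+1$, for all such kernels.

*Profiles.* As $\mathbf x$ ranges over the support of $Q_s$, the vectors $\varphi(\mathbf x)-\varphi((s/B)\mathbf e_0)$ are orthogonal and have norm at most one. Their mean has norm at most $m^{-2}$. The terms of degree above $J$ in $\varphi((s/B)\mathbf e_0)$ have total norm at most $2^{-J}\le m^{-2}$. Since $W\le\sqrt m$, every $f\in\mathcal F$ has a smooth profile.

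*Deviations.* With probability at least $1-m^{-2}$, the core examples use distinct indices $l$. In that case, for every kernel,

$$\Big\|\sum_{i\in I}\sigma_i\varphi(\mathbf x_i)\Big\|^2\le|I|+\sum_{j\ge1}\Big(\sum_{i\in I}\sigma_i(\mathbf e_0'\mathbf x_i)^j\Big)^2.$$

The right side has mean at most $4n/3$, and the left side never exceeds $m^2$. So the supremum of the left side over kernels has mean at most $2n$. By (10), $\mathbb E\sup_{\mathcal F}\operatorname{dev}\le12W\sqrt n$. Markov's inequality gives $\sup_{\mathcal F}\operatorname{dev}\le\delta n/200$ with probability at least $0.995$. Assume this event and that of Proposition 5.

*The two cases.* Every SVM has $|b|\le\|\mathbf w\|+1$. Otherwise $f$ has one sign and $|f|>1$ everywhere, and since both labels occur, moving $b$ toward zero lowers (5). So if $\|\mathbf w\|\le W$, then $f\in\mathcal F$ and (U) holds.

If $\|\mathbf w\|>W$, put $\vartheta=W/\|\mathbf w\|$ and $\hat f=1-\vartheta+\vartheta f\in\mathcal F$. Since $G$ is concave and $G(1)=0$, Proposition 4 gives

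$$\vartheta G(f)\le G(\hat f)\le\delta n/10+\delta n/200.$$

By (11), $\lambda\|\mathbf w\|^2\le\delta n/\vartheta$, that is, $\lambda\|\mathbf w\|\le10^6\sqrt n$.

The vectors $\varphi(\mathbf z_j)$ are orthonormal, and orthogonal to the features of the core. So (6) gives $c_j=2\lambda\mathbf w'\varphi(\mathbf z_j)$, and $\|\mathbf c\|^2\le4\cdot10^{12}n\le m/1600$. Thus (O) holds.

In both cases, $\mathcal E(f)\ge\theta/4000=\Omega(1/\Lambda)$. □

### 4.2 Arbitrary Kernels

A general kernel has no symmetry, and its features may live on many widely separated scales. Neither the decoys nor the critical value of $C$ are then visible in advance. We find both by maximizing a determinant, as in optimal design [Kiefer and Wolfowitz, 1960].

We also use the restricted invertibility theorem in the following form [Spielman and Srivastava, 2012]. A nonzero matrix $\mathbf T$ with $D$ columns has a submatrix of $\lfloor\|\mathbf T\|_F^2/(4\|\mathbf T\|^2)\rfloor$ linearly independent columns whose least singular value is at least $\|\mathbf T\|_F/(2\sqrt D)$.

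**Proposition 6.** *Let $\varphi$ map a finite set $X$ into a finite-dimensional Euclidean space, and let $D_0\ge1$ be an integer. There are $\tau\ge0$, $D\in[D_0,2D_0]$ and anchors $\mathbf p_1,\dots,\mathbf p_D\in X$, possibly repeated, with these properties.*

*(i) Every $\mathbf x\in X$ has a representation*

$$\varphi(\mathbf x)=\sum_{j=1}^Da_j(\mathbf x)\varphi(\mathbf p_j)+\sqrt\tau\,\chi(\mathbf x),\qquad\sum_ja_j(\mathbf x)^2+\|\chi(\mathbf x)\|^2\le3.\tag{12}$$

*(ii) Suppose $\tau>0$. For every distribution $\nu$ on $X$ and every integer $N\le D/64$, there are anchors $\mathbf z_1,\dots,\mathbf z_N$ such that each $\mathbf c\in\mathbb R^N$ admits a vector $\mathbf h$ with*

$$\mathbf h'\varphi(\mathbf z_j)=c_j\ \text{ for all }j,\qquad\tau\|\mathbf h\|^2+D\,\mathbb E_\nu(\mathbf h'\varphi(\mathbf x))^2\le64\|\mathbf c\|^2.\tag{13}$$

*Proof.* For a multiset $S$ of points of $X$ and $\tau>0$, let

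$$\mathbf A_S=\tau\mathbf I+\sum_{\mathbf p\in S}\varphi(\mathbf p)\varphi(\mathbf p)',\qquad\operatorname{lev}_S(\mathbf x)=\varphi(\mathbf x)'\mathbf A_S^{-1}\varphi(\mathbf x).$$

Adding $\mathbf x$ to $S$ multiplies $\det\mathbf A_S$ by $1+\operatorname{lev}_S(\mathbf x)$ and increases no leverage. If the anchors form $S$, then the choice

$$a_j(\mathbf x)=\varphi(\mathbf p_j)'\mathbf A_S^{-1}\varphi(\mathbf x),\qquad\chi(\mathbf x)=\sqrt\tau\,\mathbf A_S^{-1}\varphi(\mathbf x)$$

satisfies the identity in (12), and its sum of squares equals $\operatorname{lev}_S(\mathbf x)$.

Let $\tau$ be the infimum of the positive values for which some multiset of size $D_0$ has all leverages on $X$ at most one. There are finitely many such multisets. If $\tau=0$, one of them works for all positive values. Letting the value tend to zero along a subsequence on which the coefficients converge gives (i), and we are done.

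Suppose $\tau>0$. At this value, some $S^*$ of size $D_0$ has all leverages at most one. By minimality and continuity, every multiset of size at most $D_0$ has some leverage at least one. Let $V_j=\max_{|S|=j}\ln\det\mathbf A_S$. Then $V_{D_0}-V_{D_0-1}\ge\ln2$. Adding any $2D_0$ points to $S^*$, one at a time, shows that $V_{2D_0}\le V_{D_0}+2D_0\ln2$.

So there is a least $D\in[D_0,2D_0)$ with $V_{D+1}-V_D\le\ln4$, and it satisfies $V_D-V_{D-1}\ge\ln2$. Let the anchors form a maximizer $S$ of size $D$. The first inequality gives $\operatorname{lev}_S\le3$ on $X$, which proves (i). Removing $\mathbf p_j$ multiplies the determinant by $1-\operatorname{lev}_S(\mathbf p_j)$, so the second gives $\operatorname{lev}_S(\mathbf p_j)\ge1/2$.

For (ii), put $\hat\varphi=\mathbf A_S^{-1/2}\varphi$, $\mathbf M=\sum_j\hat\varphi(\mathbf p_j)\hat\varphi(\mathbf p_j)'$ and $\mathbf E=D\,\mathbb E_\nu\hat\varphi\hat\varphi'$. Then $\mathbf M\preceq\mathbf I$, $D/2\le\operatorname{tr}\mathbf M\le D$ and $\operatorname{tr}\mathbf E\le3D$. Let $\mathbf T$ have columns $(\mathbf I+\mathbf E)^{-1/2}\hat\varphi(\mathbf p_j)$. We have $\|\mathbf T\|\le1$, and by the Cauchy–Schwarz inequality,

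$$\|\mathbf T\|_F^2=\operatorname{tr}\big(\mathbf M(\mathbf I+\mathbf E)^{-1}\big)\ge\frac{(\operatorname{tr}\mathbf M)^2}{\operatorname{tr}(\mathbf M(\mathbf I+\mathbf E))}\ge\frac D{16}.$$

Restricted invertibility gives $N$ columns with least singular value at least $1/8$. Take the corresponding anchors. Some $\mathbf u$ with $\|\mathbf u\|\le8\|\mathbf c\|$ has inner products $c_j$ with these columns. Then $\mathbf h=\mathbf A_S^{-1/2}(\mathbf I+\mathbf E)^{-1/2}\mathbf u$ satisfies (13), because $\mathbf h'(\mathbf A_S+D\,\mathbb E_\nu\varphi\varphi')\mathbf h=\|\mathbf u\|^2$. □

We now prove the main result. The kernel may depend on $m$ and $d$, and it need not be bounded or continuous.

**Theorem 3.** *Let $d\ge(\ln m)^{18}$, and let $k$ be any positive semidefinite kernel on the unit sphere of $\mathbb R^d$. There is $P\in\mathcal P_{1,d}$ such that, with probability $1-o(1)$, every SVM with kernel $k$ and any $C>0$ has*

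$$\mathcal E(f)=\Omega\big((\ln m)^{-8}\big).$$

*Proof.* Take $B=1$ and $\zeta=L^{-7}$, so that $\delta=\Theta(1/L)$ and $\theta=\Theta(L^{-8})$. All inputs will lie in the cube $X=\{\pm d^{-1/2}\}^d$, so the feature space may be taken finite-dimensional.

Fix $\mathbf p_0\in X$. Translating all features only changes the offset, so we may assume $\varphi(\mathbf p_0)=\mathbf 0$. Apply Proposition 6 with $D_0=\lfloor nL^{-6}\rfloor$. Then $D=\Theta(mL^{-13})$, and $N=\Theta(mL^{-16})\le D/64$.

*Step 1: the model.* The vector $\Psi(\mathbf x)=(a_1(\mathbf x),\dots,a_D(\mathbf x),\chi(\mathbf x))$ has squared norm at most three. Write its multilinear expansion on the cube as $\Psi=\sum_j\Psi_j$, with $\Psi_j$ homogeneous of degree $j$.

For a uniform $\mathbf v\in X$, Parseval's identity gives $\mathbb E\sum_j\|\Psi_j(\mathbf v)\|^2\le3$. Hoeffding's inequality gives $\Pr(|\mathbf v'\mathbf p_j|>\theta/2)\le2e^{-d\theta^2/8}\le e^{-\Omega(L^2)}$. So we can fix $\mathbf v\in X$ with

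$$\sum_j\|\Psi_j(\mathbf v)\|^2\le6,\qquad|\mathbf v'\mathbf p_j|\le\theta/2\quad(1\le j\le D).$$

Put $F^*(\mathbf x)=\mathbf v'\mathbf x+\theta$. Under $Q_s$, let $\mathbf x\in X$ have independent coordinates and mean $s\mathbf v$. Then $\mathbf v'\mathbf x$ has mean $s$ and variance at most $1/d$, so (8) holds. Moreover, $\mathbb E_{Q_s}\Psi=\sum_js^j\Psi_j(\mathbf v)$. Therefore

$$\Big\|\mathbb E_{Q_s}\Psi-\sum_{j\le J}s^j\Psi_j(\mathbf v)\Big\|\le3m^{-2}\qquad(|s|\le1/2).\tag{14}$$

*Step 2: the distribution.* The measure $Q^\circ=\omega_+Q_\delta+\omega_-Q_{-\delta}+\sum_j\omega_jQ_{s_j}$ is now fixed. Let $\pi$ give $\mathbf p_j$ the weight

$$\pi_j=\frac1{4D}+\frac1{12}\int a_j^2\,dQ^\circ\qquad(1\le j\le D).$$

By (12), these weights sum to at most $1/2$. Give the remaining weight $\pi_0\ge1/2$ to $\mathbf p_0$. This defines the core $Q$.

If $\tau>0$, take the decoys from Proposition 6(ii) with $\nu=(Q+\pi)/2$. If $\tau=0$, take any $N$ anchors. Condition (9) holds by Step 1, and $P$ is defined.

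*Step 3: bounds valid for all $C$.* Assume the event of Proposition 5. By (11),

$$\lambda\|\mathbf w\|^2+\sum_{i\in I}\ell(y_if(\mathbf x_i))\le2|I|+\delta n/200\le5n.\tag{15}$$

For each $0\le j\le D$ and each label $y$, the component $\pi$ produces $(\mathbf p_j,y)$ an expected $\Omega(\delta n\pi_j)=\Omega(L^5)$ times. By a Chernoff bound, with probability $1-o(1)$ all these counts are at least half their means. Assume this too.

Since $\ell(u)+\ell(-u)\ge|u|$, inequality (15) gives $\sum_{j\ge0}\pi_j|f(\mathbf p_j)|=O(L)$. Also, $f(\mathbf p_0)=b$ and $\pi_0\ge1/2$. So there is an absolute constant $A_0\ge1$ such that every SVM satisfies

$$|b|\le A_0L,\qquad\sum_{j=1}^D\pi_j|\mathbf w'\varphi(\mathbf p_j)|\le A_0L.\tag{16}$$

*Step 4: small norms underfit.* Let $\mathcal F$ be the class of functions $\mathbf w'\varphi+b$ that satisfy (16) and $\tau\|\mathbf w\|^2\le nL^{-3}$.

By (12), such a function is $b$ plus the inner product of $\Psi$ with the vector $((\mathbf w'\varphi(\mathbf p_j))_j,\sqrt\tau\,\mathbf w)$. This vector has norm at most $4DA_0L+\sqrt n\le m$. By (14), the function has a smooth profile.

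To bound the deviations, represent each core example as $\varphi(\mathbf x_i)=\sum_ja_{ij}\varphi(\mathbf p_j)+\sqrt\tau\,\chi_i$. For examples from $Q^\circ$, use (12). For an example drawn from $\pi$ at $\mathbf p_l$, use $a_{ij}=\mathbb 1\{j=l\}$ and $\chi_i=\mathbf 0$. Put

$$Y_j=\pi_j^{-1}\sum_{i\in I}\sigma_ia_{ij}\qquad(1\le j\le D).$$

Each $Y_j$ is a sum of $m$ independent centered terms, where the decoy examples contribute zero. The terms are bounded by $7D$. By the choice of $\pi_j$, their total variance is at most $13n/\pi_j\le52nD$. Bernstein's tail bound gives

$$\mathbb E\max_j|Y_j|=O(\sqrt{nDL}+DL)=O(nL^{-5/2}).$$

For $f\in\mathcal F$,

$$\Big|\sum_{i\in I}\sigma_i(f(\mathbf x_i)-1)\Big|\le(A_0L+1)\Big|\sum_{i\in I}\sigma_i\Big|+A_0L\max_j|Y_j|+\sqrt{nL^{-3}}\,\Big\|\sum_{i\in I}\sigma_i\chi_i\Big\|.$$

The first sum on the right has mean absolute value at most $\sqrt n$, and the last has mean norm at most $\sqrt{3n}$. By (10), $\mathbb E\sup_{\mathcal F}\operatorname{dev}=O(nL^{-3/2})=o(\delta n)$. So with probability $1-o(1)$,

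$$\sup_{\mathcal F}\operatorname{dev}(f)\le\delta n/200.\tag{17}$$

Assume (17). Every SVM with $\tau\|\mathbf w\|^2\le nL^{-3}$ lies in $\mathcal F$, and hence satisfies (U).

*Step 5: large norms overfit.* Consider an SVM with $\tau\|\mathbf w\|^2>nL^{-3}$, so that $\tau>0$. If $\mathbf c=\mathbf 0$, then (O) holds. Otherwise, take $\mathbf h$ from (13) for this $\mathbf c$. The inner product of (6) with $\mathbf h$ gives

$$\|\mathbf c\|^2\le2\lambda\|\mathbf w\|\|\mathbf h\|+\sum_{i\in I}|\mathbf h'\varphi(\mathbf x_i)|.\tag{18}$$

By (13) and (15), the first term is at most

$$\frac{80n\|\mathbf c\|}{\sqrt\tau\,\|\mathbf w\|}\le80\sqrt{nL^3}\,\|\mathbf c\|.$$

For the second term, put $\hat{\mathbf h}=\sqrt D\,\mathbf h/(8\|\mathbf c\|)$ and $g=\hat{\mathbf h}'\varphi$. By (13), $\tau\|\hat{\mathbf h}\|^2\le D\le nL^{-3}$ and $\mathbb E_\nu g^2\le1$. The latter implies $\mathbb E_\pi|g|\le2$ and $\mathbb E_Q|g|\le2$. Thus $\pm g\in\mathcal F$ and $H(\pm g)\le3$. Applying (17) to each sign,

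$$\sum_{i\in I}\ell(\pm y_ig(\mathbf x_i))\le2|I|+nH(\pm g)+\delta n/200\le8n.$$

Adding the two bounds gives $\sum_{i\in I}|g(\mathbf x_i)|\le16n$. So the second term of (18) is at most $128n\|\mathbf c\|/\sqrt D$. Consequently,

$$\|\mathbf c\|^2=O(nL^3+n^2/D)=O(nL^6)=O(m/L),$$

and (O) holds.

Every SVM therefore satisfies (U) or (O). Proposition 5 gives $\mathcal E(f)\ge\theta/4000=\Omega(L^{-8})$. □

## 5 Conclusion

We have shown that the best-tuned soft-margin SVM does not learn logistic regression from polynomially many examples, whatever its kernel. The lower bounds hold for all $C$ on the same sample, so they cover cross-validation, leave-one-out bounds and every other way of selecting a point on the regularization path. An ensemble of partially trained hard-margin SVMs, stopped by a test on the training data alone, does learn these models at a polynomial rate. Its advantage comes from the loss: the multiplicative updates minimize the exponential loss, whose target is the smooth function $F^*$, while the target of the hinge loss jumps at the decision boundary.

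These are worst-case, asymptotic statements with unoptimized constants. The hard distribution depends on $m$, and in Theorem 3 also on the kernel, so there is no conflict with universal consistency. We do not claim that the ensemble is better on every distribution, and we have not analyzed the original stopping test of [Tsang and Kwok, 2007].

The lower bounds concern the standard formulation (5), with the hinge loss and a free offset. It remains open whether they hold without the offset, and whether the rates of Theorem 2 extend to arbitrary kernels.
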